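# On estimating the change point in generalized linear models with an unknown link

Claude

*Autonomous unpublished manuscript*

**Abstract:** The change point of a broken-line generalized linear model has the same meaning under every link function, yet the usual estimators require the link to be correct. We ask how well it can be estimated when the link is unknown. The answer depends on whether the regression changes direction. Let $-\rho$ be the ratio of the two slopes, and let the link have smoothness $s>1$. We show that the minimax rate is $\{n(\rho_++n^{-1/(2s+1)})\}^{-1/2}$, uniformly in $\rho$, and we give one estimator that attains it throughout. Thus the rate is parametric for a J-shaped curve and nonparametric for a monotone one. For J-shaped curves we construct a semiparametrically efficient estimator that needs only a bi-Lipschitz link and no continuity of the design density. Ignorance of the link costs nothing if and only if the mean response has the same distribution on both sides of the change point. For generic models with several change points and a categorical covariate, we determine exactly which change points are root-$n$ estimable.

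## 1. Introduction

Dose-response curves with a threshold come in two familiar forms. In one, the risk is flat or rises slowly up to some exposure and rises faster afterwards. In the other, the risk first falls and then rises, as in the J-shaped relation between alcohol intake and myocardial infarction studied by Pastor and Guallar [14]. Zhou and Liang [20] cover both forms with the model

$$
(1.1)\qquad g(\mu(x))=\beta_0+\beta_1x+\beta_2(x-\tau)_+,\qquad \beta_2\ne0,
$$

where $\mu(x)=E(Y\mid X=x)$ and $g$ is the natural link. Subject knowledge rarely determines $g$. Moreover, misclassifying a binary response, or omitting an additive covariate independent of $X$, generally changes $g$ while leaving the right side of (1.1) intact. The threshold $\tau$ is the corner of $\mu$ under every smooth link. It is therefore natural to ask whether it can be estimated at the usual rate without knowing $g$.

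With a known link, root-$n$ asymptotic normality goes back to Hinkley [7] and Feder [1] for linear models, and Zhou and Liang [20] treat exponential families by smoothing the likelihood. Fong et al. [2] and Hansen [5] allow misspecification, but their target is the change point of the best approximating model, which need not be $\tau$. At the other extreme, one may assume only that $\mu$ is $s$-smooth apart from a corner. Goldenshluger, Tsybakov and Zeevi [3] showed in the white noise model that the optimal rate is then $n^{-s/(2s+1)}$, and Wishart and Kulik [19] studied random designs.

Between these extremes lie the single-index models of Han [4], Ichimura [9], Klein and Spady [11], and Kuchibhotla and Patra [12]. Their root-$n$ theory presupposes positive information about the index, which is the point at issue here. Closest to our problem are the work of Härdle and Marron [6] and Vimond [18] on matching regression curves of a common unknown shape, and Stone's [15] adaptive estimation of a center of symmetry. Those results suggest that the two arms of a J can be matched against each other. They do not say what happens as one arm flattens and the overlap disappears. We are not aware of an earlier study of (1.1) with $g$ unknown.

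In Section 2 we describe the estimators, give the minimax rate across the whole passage from J-shaped to monotone curves, and obtain the efficiency bound and the exact condition for adaptation. Section 3 treats several change points and a categorical covariate. Section 4 comments on computation, Section 5 evaluates the cost of the unknown link in the simulation designs of [20], and Section 6 is a discussion. All proofs are in the Appendices.

## 2. Estimation procedure and asymptotic properties

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, where $X$ has an unknown density $f$ on $[0,1]$. Given $X=x$, the law of $Y$ belongs to a known nondegenerate natural exponential family, with mean $\mu(x)$ and variance $V(\mu(x))$.

After changing the sign of $Y$ and reflecting $x$ if necessary, we have $\beta_2>0$ and $\beta_1+\beta_2>0$. We take this orientation as known. Absorbing location and scale into $G=g^{-1}$ turns (1.1) into

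$$
(2.1)\qquad \mu(x)=G(\eta(x)),\qquad \eta(x)=(x-\tau)_++\rho(\tau-x)_+,\qquad \rho=-\frac{\beta_1}{\beta_1+\beta_2}.
$$

The curve is J-shaped if $\rho>0$ and monotone if $-1<\rho\le0$. The sign of $\rho$ is not assumed known.

Fix $0<a<1/2$, $A>1$, $s>1$ and a compact interval $\mathcal M$ in the interior of the mean space, and put $s_0=\lceil s\rceil-1$. The conditions are

(I) $A^{-1}\le f\le A$, $\ a\le\tau\le1-a$ and $a-1\le\rho\le1/a$.

(II) $G:[-1,1/a]\to\mathcal M$ is absolutely continuous, with $A^{-1}\le G'\le A$ almost everywhere.

(III) The first $s_0$ derivatives of $G$ are bounded by $A$, and $|G^{(s_0)}(t)-G^{(s_0)}(t')|\le A|t-t'|^{s-s_0}$.

Call $G$ *interior* if it satisfies (II) and (III) on a slightly larger interval, with a smaller $A$ and with values in the interior of $\mathcal M$. We assume that the constants admit an interior $G$.

Let $v=\min\mu$, and let $d=\min\{\mu(0),\mu(1)\}-v$ be the depth of the dip. Then $d\asymp\rho_+$. When $\rho>0$, each level $y\in(v,v+d]$ is reached at two points, $\ell(y)=\tau-g(y)/\rho$ and $r(y)=\tau+g(y)$. Eliminating the link gives

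$$
(2.2)\qquad r(y)+\rho\,\ell(y)=(1+\rho)\tau .
$$

So the points $(\ell(y),r(y))$ lie on a straight line that meets the diagonal at $(\tau,\tau)$. We estimate this line. Put

$$
m=\lceil n^{2/3}\rceil,\qquad u=(n^{-1}\log n)^{1/3},\qquad h=n^{-1/(2s+1)}.
$$

*Step 1: binning.* Divide $[0,1]$ into $m$ equal cells. Let $\hat\mu$ be the step function of cell means of $Y$, let $\hat f$ be the histogram density of $X$, and let $\hat M(x)=\int_0^x\hat\mu$. With $\bar\mu(x)=\{\hat M(x+u)-\hat M(x)\}/u$ on $[0,1-u]$, set

$$
\hat v=\min\bar\mu,\qquad \hat d=\min\{\bar\mu(0),\bar\mu(1-u)\}-\hat v .
$$

*Step 2: level intervals.* For each $y$, let $[\hat\ell(y),\hat r(y)]$ be the subinterval of $[0,1]$ over which the integral of $y-\hat\mu$ is largest, with ties broken lexicographically. This is a regression version of the excess mass interval of Müller and Sawitzki [13]. For $K\ge2$ put $\Delta=\hat d/(K+2)$ and $y_k=\hat v+(k+1)\Delta$, $k=0,\dots,K$. Let $\hat L_k$ and $\hat R_k$ be the averages of $\hat\ell$ and $\hat r$ over the band $[y_{k-1},y_k]$.

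*Step 3: fitting the line.* Let $(\tilde\tau,\tilde\rho)$ define the line of the form (2.2) through the two points $(\hat L_k,\hat R_k)$ obtained with $K=2$. For general $K$, let $(\hat\tau_K,\hat\rho_K)$ minimize

$$
\sum_{k=1}^K\frac{\{\hat R_k+\rho'\hat L_k-(1+\rho')\tau'\}^2}{\hat\omega_k},\qquad
\hat\omega_k=\frac{V(y_k)}{\Delta}\left\{\int_{\hat r(y_{k-1})}^{\hat r(y_k)}\frac{dx}{\hat f}+\tilde\rho^{\,2}\int_{\hat\ell(y_k)}^{\hat\ell(y_{k-1})}\frac{dx}{\hat f}\right\},
$$

over $(\tau',\rho')$. This step resembles Hsieh's [8] generalized least squares fit to a two-sample quantile plot.

*Step 4: shallow or absent dip.* As in [3], we first localize the corner and then look for a zero crossing. Let $x^*$ maximize $|D(x)|$ over the multiples of $h$ in $[3h,1-3h]$, where

$$
D(x)=\hat M(x+\tfrac32h)-3\hat M(x+\tfrac12h)+3\hat M(x-\tfrac12h)-\hat M(x-\tfrac32h).
$$

Let $\hat P_-$ and $\hat P_+$ be the $L^2$ projections of $\hat\mu$ on polynomials of degree $s_0$ over $[x^*-3h,x^*-2h]$ and $[x^*+2h,x^*+3h]$. Let $\check\tau$ minimize $|\hat P_+-\hat P_-|$ over $[x^*-2h,x^*+2h]$. Finally, put $\hat\tau=\tilde\tau$ if $\hat d\ge h$, and $\hat\tau=\check\tau$ otherwise.

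All estimators of $\tau$ are truncated to $[0,1]$, and are set to $1/2$ when undefined.

**Proposition 1** (Minimax rate). *Let $\mathcal P(\rho)$ be the set of models (2.1) with the given $\rho$ that satisfy (I)–(III). There are $c,C>0$ such that, for all large $n$ and simultaneously for all $\rho\in[a-1,1/a]$,*

$$
\frac{c}{n(\rho_++h)}\le\inf_{\tau_n}\sup_{\mathcal P(\rho)}E(\tau_n-\tau)^2\le\sup_{\mathcal P(\rho)}E(\hat\tau-\tau)^2\le\frac{C}{n(\rho_++h)} .
$$

*The infimum is over all estimators. The lower bound holds even if $f$ is known.*

For a monotone curve, including the hockey stick $\rho=0$, the broken-line structure thus gives no improvement on the nonparametric rate. Improvement begins when the dip is deeper than $h$. From there on the effective sample size is $n\rho$, the order of the number of observations on the right arm whose mean is also reached on the left arm.

We next consider the constant when $\rho>0$ is fixed. Set $f=0$ outside $[0,1]$. For $t>0$ define the information densities of the two arms and their parallel sum,

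$$
q_+(t)=\frac{G'(t)^2}{V(G(t))}f(\tau+t),\qquad q_-(t)=\frac{G'(t)^2}{V(G(t))}\frac{f(\tau-t/\rho)}{\rho},\qquad q=\frac{q_+q_-}{q_++q_-},
$$

with $0/0=0$. For any such function write

$$
\Sigma(q)=\int_0^\infty\begin{pmatrix}1&t\\t&t^2\end{pmatrix}q(t)\,dt,\qquad \Phi(q)=\{\Sigma(q)^{-1}\}_{11}.
$$

**Proposition 2** (Efficiency). *Fix a model that satisfies (I) and (II) with $\rho>0$. Let $K\to\infty$ with $K\le n^{1/7}$. Then*

$$
\sqrt n(\hat\tau_K-\tau)\xrightarrow{D}N(0,\sigma^2),\qquad \sigma^2=\frac{\Phi(q)}{(1+\rho)^2}.
$$

*The estimator is regular, and $\sigma^2$ is the semiparametric efficiency bound for $\tau$ when $\rho$ and the bi-Lipschitz link are unknown, whether or not $f$ is known. With $\zeta_k=(1,\hat L_k-\hat\tau_K)^t$, a consistent estimator of $\sigma^2$ is*

$$
\hat\sigma^2=(1+\hat\rho_K)^{-2}\Big\{\Big(\sum_k\Delta\,\zeta_k\zeta_k^t/\hat\omega_k\Big)^{-1}\Big\}_{11}.
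$$

Condition (III) is not used, and neither $G'$ nor $f$ needs to be continuous anywhere.

**Corollary 1** (Cost of the unknown link). *In the setting of Proposition 2, the information bound for $\tau$ in (1.1) with $g$ known is*

$$
\sigma_0^2=\frac{\Phi(q_+)+\Phi(q_-)}{(1+\rho)^2}.
$$

*We have $\sigma^2\ge\sigma_0^2$, with equality if and only if $\mu(X)$ is independent of the event $\{X>\tau\}$.*

Since $G$ is one-to-one, this criterion depends on neither the link nor the response family. For a uniform design it reduces to $\mu(0)=\mu(1)$.

## 3. Some extensions

Let $Z$ take finitely many values, let $(X,Z)$ have a density bounded above and away from zero, and suppose that

$$
(3.1)\qquad E(Y\mid X=x,Z=z)=G(\eta(x)+\gamma_z),\qquad \eta(x)=\beta_1x+\sum_{j=1}^\nu\beta_{j+1}(x-\tau_j)_+ .
$$

Here $0=\tau_0<\tau_1<\dots<\tau_{\nu+1}=1$ and $\beta_2,\dots,\beta_{\nu+1}\neq0$. Conditions (II) and (III) are imposed on a fixed compact interval whose interior contains the range of the linear predictor.

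Call a model *generic* if no segment of $\eta$ is flat and the numbers $\eta(\tau_j)+\gamma_z$, over all $z$ and $0\le j\le\nu+1$, are distinct. Call a change point $\tau_j$ *anchored* if at least one of the following holds:

(a) the slope of $\eta$ changes sign at $\tau_j$;

(b) $\eta(\tau_j)+\gamma_z=\eta(x')+\gamma_{z'}$ for some $z$ and some $(x',z')\ne(\tau_j,z)$.

**Proposition 3** (Classification). *Fix a generic model (3.1) with interior $G$. Let $\mathcal U$ consist of the models satisfying (II) and (III) whose Euclidean parameters, and whose $G$ in the supremum norm, are within a sufficiently small fixed distance of it. The minimax mean squared error for $\tau_j$ over $\mathcal U$ is of exact order $n^{-1}$ if $\tau_j$ is anchored, and of exact order $n^{-2s/(2s+1)}$ otherwise.*

So a monotone threshold recovers the parametric rate as soon as another group of subjects, or another part of the curve, passes through the same mean response.

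## 4. Computational issues

Only the cell counts and cell means are needed. For a given level, Step 2 asks for the run of consecutive cells with the largest sum, which takes $O(m)$ operations.

The levels need not be treated one at a time. Under the conditions of Lemma A.3, with probability tending to one, the intervals for $y\in[y_0,y_K]$ are nested. One may therefore split the cells at a grid point of $[\hat\ell(y_0),\hat r(y_0)]$. Then $\hat\ell$ and $\hat r$ are, apart from ties, the inverses of the unweighted decreasing and increasing isotonic regressions of the cell means on the two sides. Step 3 is a weighted regression of $\hat R_k$ on $\hat L_k$. No starting value or nonconvex search is involved in computing $\hat\tau_K$.

## 5. An example

The simulations of [20] use $X$ uniform on $[-2,2]$, the linear predictor $2+3x-5(x-0.5)_+$, and $n=500$. The slopes are $3$ and $-2$, so Proposition 2 applies. In the original units, $t$ is the distance of the linear predictor from its peak, and $(1+\rho)^2$ becomes $\beta_2^2=25$.

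For normal responses with unit variance, $q_-=1/12$ on $[0,7.5]$, $q_+=1/8$ on $[0,3]$, and $q=1/20$ on $[0,3]$. A function equal to $c$ on $[0,T]$ has $\Phi=4/(cT)$. Hence $\sigma_0^2=256/375$ and $\sigma^2=16/15$. For binary responses, each density is multiplied by the logistic density at $3.5-t$.

TABLE 1. *Asymptotic standard errors for $\tau$ at $n=500$*

| Response and true link | Average s.e. reported in [20] | Link known | Link unknown | Ratio |
|---|---|---|---|---|
| Normal, identity | 0.037 | 0.037 | 0.046 | 1.25 |
| Binary, logit | 0.145 | 0.145 | 0.190 | 1.31 |

The last three columns are evaluations of the formulas, not simulation results. Giving up all knowledge of the link increases the standard error by 25% and 31%. If $\beta_2=-5$ is replaced by $+5$, the corner is just as sharp but the curve is monotone, and Proposition 1 rules out uniform root-$n$ estimation.

## 6. Discussion

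With a known link, the signs of the slopes play no part in the rate for $\tau$. With an unknown link they determine it. A monotone curve visits each value of the linear predictor at most once, so a small bend in the link can imitate a shift of the threshold. A curve that turns visits the same values twice, and any bend in the link appears on both arms.

Corollary 1 gives a rule for design: choose exposures so that the distribution of risk is the same on both sides of the threshold. Equation (2.2) also suggests plotting $\hat R_k$ against $\hat L_k$ as a link-free check of the broken-line assumption.

We have not treated continuous adjustment covariates or the quadratic-linear model used for the alcohol data in [14, 20]. Step 4 requires $s$ to be known, although $\tilde\tau$ and $\hat\tau_K$ do not. The choice of $K$ in small samples needs separate study.

## Appendix A: Proof of the minimax rate

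Constants $c,C$ depend only on $a,A,s,\mathcal M$ and the exponential family, and $n$ is large in terms of these. Put $\varepsilon_i=Y_i-\mu(X_i)$. Let $\bar\varepsilon$ be the step function of cell means of the $\varepsilon_i$, and let $f_m$ be the step function of cell averages of $f$. Write

$$
N(x)=\int_0^x\bar\varepsilon,\qquad M(x)=\int_0^x\mu,\qquad \operatorname{osc}_JN=\sup_{x,x'\in J}|N(x)-N(x')|.
$$

Note that $1/m\le u^2$ and $u\log n=o(h)$. The first two lemmas use only the bounds on $f$ and the fact that $\mu$ is Lipschitz with values in $\mathcal M$.

**Lemma A.1.** *There is an event $E_n$ with $P(E_n^c)\le Cn^{-2}$ on which*

$$
(A.1)\qquad \sup|\hat f-f_m|\le Cn^{-1/6}\sqrt{\log n},\qquad \sup|\hat\mu-\mu-\bar\varepsilon|\le C/m,
$$

$$
(A.2)\qquad |N(x)-N(x')|\le Cu^{3/2}|x-x'|^{1/2}\quad\text{for all }x,x'.
$$

*For every nonrandom interval $J$ with $|J|\ge1/m$ and every nonrandom $\phi\in L^2[0,1]$,*

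$$
(A.3)\qquad E\{1_{E_n}(\operatorname{osc}_JN)^2\}\le\frac{C|J|}n,\qquad E\Big\{1_{E_n}\Big(\int\phi\,\bar\varepsilon\Big)^2\Big\}\le\frac Cn\int\phi^2 .
$$

*Proof.* The cell counts are binomial with means of order $n^{1/3}$. Bernstein's inequality and a union bound give the first part of (A.1) with probability at least $1-n^{-2}$. Condition on a design for which it holds. Every cell then has of order $n/m$ points, and the second part follows because $\mu$ is Lipschitz.

Since $\mathcal M$ is compact, $E(e^{\lambda\varepsilon_i}\mid X_i)\le e^{C\lambda^2}$ for $|\lambda|\le c$. For grid points $x<x'$, the increment $N(x')-N(x)$ is a sum of at most $Cn(x'-x)$ errors with coefficients at most $C/n$. The exponential Markov inequality with $\lambda=\{n\log n/(x'-x)\}^{1/2}=o(n)$ gives

$$
P\{|N(x')-N(x)|>C_1u^{3/2}(x'-x)^{1/2}\mid X_1,\dots,X_n\}\le2n^{C-C_1}.
$$

For large $C_1$, a union bound gives (A.2) on the grid. It extends to all points because $N$ is linear on each cell.

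Given the design, the cell means of the errors are independent and centered, with variances at most $Cm/n$. Doob's inequality over the cells meeting $J$ gives the first part of (A.3). The Cauchy–Schwarz inequality on each cell gives the second. □

On $E_n$ we have $\sup|\hat M-M-N|\le Cu^2$. Hence $\sup|\bar\mu-\mu|\le Cu$, and

$$
(A.4)\qquad |\hat v-v|+|\hat d-d|\le Cu .
$$

The next lemma is a bound of the type introduced by Kiefer and Wolfowitz [10], with the dependence on the slope made explicit.

**Lemma A.2.** *Suppose that $\mu'\ge\kappa$ almost everywhere on a closed interval $J$, where $0<\kappa\le1$. Let $\xi$ be the inverse of $\mu$ on $J$, and let $\hat\xi(y)$ maximize $yx-\hat M(x)$ over $x\in J$. On $E_n$, for all $y,y'\in\mu(J)$,*

$$
|\hat\xi(y)-\xi(y)|\le C\kappa^{-2/3}u,\qquad
\Big|\int_y^{y'}(\hat\xi-\xi)+N(\xi(y'))-N(\xi(y))\Big|\le C\kappa^{-1/3}u^2 .
$$

*The same bounds hold if $\mu'\le-\kappa$ and $\hat\xi(y)$ is a minimizer.*

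*Proof.* Let $H(y)=\max_J\{yx-M(x)\}$, and define $\hat H$ in the same way from $\hat M$. We have $yx-M(x)\le H(y)-\kappa\{x-\xi(y)\}^2/2$ on $J$. Put $\delta=|\hat\xi(y)-\xi(y)|$. Evaluating $yx-\hat M(x)$ at $\xi(y)$ and at $\hat\xi(y)$ gives

$$
0\le\hat H(y)-H(y)+(\hat M-M)(\xi(y))\le C(u^{3/2}\delta^{1/2}+u^2)-\kappa\delta^2/2 .
$$

Nonnegativity of the right side forces $\delta\le C\kappa^{-2/3}u$. The right side is then at most $C\kappa^{-1/3}u^2$. The convex functions $H$ and $\hat H$ have subgradients $\xi$ and $\hat\xi$, so the integral in the statement is the increment of $\hat H-H$. This proves the second bound. For the decreasing case, change the signs of $Y$ and $y$. □

**Lemma A.3.** *There is $C_0$ such that the following holds on $E_n$, under (I) and (II), whenever $\rho\ge C_0K^2u$. We have $\Delta\asymp\rho/K$ and $[y_0,y_K]\subset(v,v+d)$. Moreover, $\hat\ell(y)\le\tau\le\hat r(y)$ for every $y\in[y_0,y_K]$.*

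*Proof.* We have $d=G(T)-G(0)$, where $T=\min(\rho\tau,1-\tau)\asymp\rho$. For large $C_0$, the first two assertions follow from (A.4), as does $y_0-v\ge c\rho/K$.

Fix $y\in[y_0,y_K]$. Put $t=g(y)\ge c\rho/K$, $\ell=\ell(y)$ and $r=r(y)$, and write $\Lambda(J)=\int_J(y-\hat\mu)$. Let $J\subset[\ell,r]$ be an interval that contains $\tau$ and at least one of $\ell,r$. Then $|J|\ge at$, the average of $\eta$ on $J$ is at most $t/2$, and $y-\mu\ge(t-\eta)/A$ on $J$. Since $u/t$ is small for large $C_0$,

$$
(A.5)\qquad \Lambda(J)\ge\frac{t|J|}{2A}-C(u^{3/2}|J|^{1/2}+u^2)\ge\frac{t|J|}{4A}>0 .
$$

In particular, $\Lambda([\ell,r])\ge ct^2/\rho\ge c\rho/K^2\ge cC_0u$. An interval disjoint from $[\ell,r]$ has $\Lambda\le Cu^{3/2}$, so it is not optimal. An interval that meets $[\ell,r]$ but misses $\tau$ either ends at some $x\in[\ell,\tau)$ or begins at some $x\in(\tau,r]$. By (A.5), it is improved by adjoining $[x,r]$ or $[\ell,x]$, respectively. □

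Under Lemma A.3, $\hat r(y)$ maximizes $yx-\hat M(x)$ over $[\tau,1]$, and $\hat\ell(y)$ minimizes it over $[0,\tau]$. Let $R_k$ and $L_k$ be the averages of $r$ and $\ell$ over the random band $[y_{k-1},y_k]$. They satisfy (2.2) exactly. Lemma A.2, with $\kappa=1/A$ and $\kappa=a\rho/A$, gives

$$
(A.6)\qquad
\begin{aligned}
\Delta(\hat R_k-R_k)&=N(r(y_{k-1}))-N(r(y_k))+O(u^2),\\
\Delta(\hat L_k-L_k)&=N(\ell(y_{k-1}))-N(\ell(y_k))+O(\rho^{-1/3}u^2).
\end{aligned}
$$

**Lemma A.4.** *Under (I) and (II), if $\rho\ge u\log n$, then $E(\tilde\tau-\tau)^2\le C/(n\rho)$. On $E_n$, also $|\tilde\rho-\rho|\le C\rho^{-1/2}u^{3/2}$.*

*Proof.* Work on $E_n$ with $K=2$. Put $t_k=R_k-\tau=\rho(\tau-L_k)$, the average of $g$ over band $k$. Then $0<t_k\le\rho$ and $t_2-t_1\ge\Delta/A\ge c\rho$. By (A.6),

$$
e:=\max_k\{|\hat R_k-R_k|+\rho|\hat L_k-L_k|\}\le C\{\rho^{-1}\operatorname{osc}_{[\tau,\tau+T]}N+\operatorname{osc}_{[0,\tau]}N+\rho^{-1}u^2\}.
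$$

By (A.2), $e\le C\rho^{-1/2}u^{3/2}=o(\rho)$. Therefore

$$
\frac{\tilde\rho}{\rho}=\frac{\hat R_2-\hat R_1}{\rho(\hat L_1-\hat L_2)}=1+O(e/\rho),\qquad
(1+\tilde\rho)(\tilde\tau-\tau)=(\hat R_1-\tau)-\tilde\rho(\tau-\hat L_1)=O(e).
$$

By (A.3), $E(1_{E_n}e^2)\le C\{(n\rho)^{-1}+u^4\rho^{-2}\}$. This is at most $C/(n\rho)$, because $nu^4=u\log n\le\rho$. The event $E_n^c$ contributes $O(n^{-2})$ to the risk. □

**Lemma A.5.** *Under (I)–(III), $E(\check\tau-\tau)^2\le C/(nh)$.*

*Proof.* Write $\mu(x)=\mu_0(x)+\lambda(x-\tau)_+$, where $\lambda=(1+\rho)G'(0)\ge a/A$. Then $\mu_0'$ is Hölder of order $\alpha=\min(s,2)-1$. On $E_n$, uniformly in $x$,

$$
D(x)=\lambda h^2B\{(x-\tau)/h\}+O(h^{2+\alpha}+u^{3/2}h^{1/2}+u^2).
$$

Here $B$ is the quadratic B-spline, which vanishes outside $(-3/2,3/2)$ and is at least $1/2$ on $[-1/2,1/2]$. The remainder is $o(h^2)$. Thus $|x^*-\tau|<3h/2$, which leaves at most three nonrandom values for $x^*$.

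For each of these values, the fitting intervals lie on opposite sides of $\tau$. There $\mu$ agrees with the $s$-smooth functions $\mu_-(x)=G(\rho(\tau-x))$ and $\mu_+(x)=G(x-\tau)$. Expand the projections in Legendre polynomials $\phi_j$ rescaled to the fitting intervals. These are bounded on $[x^*-3h,x^*+3h]$. Taylor's theorem and (A.1) show that, on $[x^*-2h,x^*+2h]$,

$$
|\hat P_\pm-\mu_\pm|\le C\Big(h^s+m^{-1}+\sum_{j\le s_0}\Big|h^{-1}\int\phi_j\bar\varepsilon\Big|\Big),
$$

with the integrals taken over the corresponding fitting interval. Let $W$ be the sum of the two suprema. Applying (A.3) at each of the three values gives $E(1_{E_n}W^2)\le C/(nh)$, since $h^{2s}=1/(nh)$.

Finally, $|\mu_+(x)-\mu_-(x)|\ge(a/A)|x-\tau|$ and $\mu_+(\tau)=\mu_-(\tau)$. The definition of $\check\tau$ then gives $(a/A)|\check\tau-\tau|\le2W$. □

*Proof of Proposition 1.* By (A.4), on $E_n$ we have $\hat\tau=\check\tau$ if $d<h/2$ and $\hat\tau=\tilde\tau$ if $d>2h$. If $h/2\le d\le2h$, both Lemmas A.4 and A.5 give risks of order $1/(nh)$. Since $d\asymp\rho_+$, the upper bound follows.

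For the lower bound, fix $f$, an interior $G$, and $\tau\in(a,1-a)$. Let $S$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a small constant $\epsilon>0$ put

$$
w=\rho_++h,\qquad \delta=\epsilon(nw)^{-1/2},\qquad \psi(t)=t+\rho\delta-(1+\rho)\delta\,S(t/w-1).
$$

Consider the alternative $\tau_1=\tau-\delta$, $G_1=G\circ\psi$, with the same $\rho$ and $f$.

Since $w\ge h$, we have $\delta w^{-j}\le\epsilon$ for all real $j\in[0,s]$. So $\psi(t)-t$ has Hölder norm of order $s$ at most $C\epsilon$. By the chain rule, the bounds in (II) and (III) for $G_1$ differ from those for $G$ by $O(\epsilon)$. The alternative therefore belongs to $\mathcal P(\rho)$ if $\epsilon$ is small.

Let $\eta_1$ be its linear predictor. For $x\le\tau_1$, we have $\eta_1=\eta-\rho\delta\le w$, so $\psi(\eta_1)=\eta$. For $x\ge\tau+2w$, we have $\eta_1=\eta+\delta\ge2w$, and again $\psi(\eta_1)=\eta$. The two means thus differ only on an interval of length at most $3w$, and there by at most $C\delta$.

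On $\mathcal M$, the Kullback–Leibler divergence is at most a constant times the squared difference of the means. The divergence between the two samples is therefore at most $Cnw\delta^2=C\epsilon^2$. By the two-point inequality [16, Theorem 2.2], any estimator errs by at least $\delta/2$ with probability at least $e^{-C\epsilon^2}/4$ under one of the two models. □

## Appendix B: Proof of efficiency

Constants may now depend on the fixed $\rho>0$. For $v<y<v+d$ define

$$
z(y)=(1,g(y))^t,\qquad \omega(y)=V(y)g'(y)\Big\{\frac1{f(r(y))}+\frac{\rho}{f(\ell(y))}\Big\}.
$$

The function $\omega$ is essentially bounded above and away from zero. The substitution $y=G(t)$ shows that $\Sigma:=\int zz^t\omega^{-1}dy=\Sigma(q)$. Let $\pi(y)$ be the first coordinate of $\Sigma^{-1}z(y)/\omega(y)$, extended by zero outside $(v,v+d)$. Then

$$
(B.1)\qquad \int\pi=1,\qquad \int\pi g=0,\qquad \int\pi^2\omega=\Phi(q).
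$$

Let $\chi=\partial\eta/\partial\tau$, which equals $\rho$ to the left of $\tau$ and $-1$ to the right, and put

$$
\varphi(x)=\frac{\chi(x)\,\pi(\mu(x))}{(1+\rho)f(x)} .
$$

**Lemma B.1.** *Under the conditions of Proposition 2,*

$$
\sqrt n(\hat\tau_K-\tau)=n^{-1/2}\sum_{i=1}^n\varepsilon_i\varphi(X_i)+o_P(1),\qquad \hat\sigma^2\xrightarrow{P}\sigma^2 .
$$

*Proof.* Work on $E_n$. Lemma A.3 applies because $K^2u\to0$. Put

$$
e_k=\hat R_k+\rho\hat L_k-(1+\rho)\tau,\qquad \hat z_k=(1,\rho(\tau-\hat L_k))^t,\qquad \hat\Sigma=\sum_k\Delta\,\hat z_k\hat z_k^t/\hat\omega_k .
$$

The $k$th residual in Step 3 equals $e_k-(1+\rho')(\tau'-\tau)-(\rho'-\rho)(\tau-\hat L_k)$. The normal equations are therefore

$$
(B.2)\qquad \hat\Sigma\begin{pmatrix}(1+\hat\rho_K)(\hat\tau_K-\tau)\\ \hat\rho_K/\rho-1\end{pmatrix}=\sum_k\frac{\hat z_k}{\hat\omega_k}\,\Delta e_k .
$$

We first replace the weights and bands by nonrandom ones. Let $\Delta^0=d/(K+2)$ and $y_k^0=v+(k+1)\Delta^0$. By (A.4), $|y_k-y_k^0|+|\Delta/\Delta^0-1|\le Cu$. Let $J_k^+$ and $J_k^-$ be the images of $[y_{k-1}^0,y_k^0]$ under $r$ and $\ell$. They have lengths of order $1/K$. Let $z_k$ be the average of $z$ over this band, and put

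$$
\omega_k=\frac{V(y_k^0)}{\Delta^0}\Big\{\int_{J_k^+}\frac{dx}{f_m}+\rho^2\int_{J_k^-}\frac{dx}{f_m}\Big\},\qquad W_k=\int_{J_k^+\cup J_k^-}\chi\,\bar\varepsilon .
$$

The $\omega_k$ are bounded above and away from zero. By (A.1), the first bound of Lemma A.2 and Lemma A.4, uniformly in $k$,

$$
|\hat z_k-z_k|+|\hat\omega_k-\omega_k|\le C(Ku+n^{-1/6}\sqrt{\log n})\le Cn^{-1/6}\sqrt{\log n}.
$$

By (A.6) and (A.2), $\Delta e_k=W_k+O(u^2)$. By (A.3), $\sum_k|W_k|=O_P(\sqrt{K/n})$. Since $K\le n^{1/7}$, the right side of (B.2) differs from $\sum_kz_kW_k/\omega_k$ by

$$
O_P\big(n^{-1/6}\sqrt{\log n}\,\sqrt{K/n}+Ku^2\big)=o_P(n^{-1/2}).
$$

Let $\phi_n=\chi z_k/\omega_k$ on $J_k^+\cup J_k^-$, let $\phi_n=0$ elsewhere, and let $\bar\phi_n$ be its cell average. Then

$$
(B.3)\qquad \sum_k\frac{z_kW_k}{\omega_k}=\int\phi_n\bar\varepsilon=\frac1n\sum_i\varepsilon_i\frac{\bar\phi_n(X_i)}{\hat f(X_i)} .
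$$

Averaging over the intervals of a partition is a contraction on $L^2$, and it converges strongly to the identity as the mesh tends to zero. So $f_m\to f$ in $L^2$. Also, $\omega_k/V(y_k^0)$ is the band average of $g'\{1/f_m(r)+\rho/f_m(\ell)\}$, and $r$ and $\ell$ are bi-Lipschitz. Hence the step function with values $\omega_k$ converges to $\omega$ in $L^2(v,v+d)$. The two omitted bands have vanishing length.

It follows that $\hat\Sigma\to\Sigma$ in probability. It also follows that $\bar\phi_n/f_m\to\phi/f$ in $L^2$, where $\phi=\chi\,z(\mu)/\omega(\mu)$ on $\{\mu<v+d\}$ and $\phi=0$ elsewhere. Together with (A.1), this gives

$$
n^{-1}\sum_i|\bar\phi_n/\hat f-\phi/f|^2(X_i)\xrightarrow{P}0 .
$$

By Chebyshev's inequality given the design, $\bar\phi_n/\hat f$ may be replaced by $\phi/f$ in (B.3) at a cost of $o_P(n^{-1/2})$. Solving (B.2) gives $\hat\rho_K\to\rho$ and the stated expansion.

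Finally, rescaling the second coordinate of $\hat z_k$ does not change $(\hat\Sigma^{-1})_{11}$. The consistency of $\hat\sigma^2$ follows from that of $\hat\Sigma$, $\hat\tau_K$ and $\hat\rho_K$. □

*Proof of Proposition 2.* Changing variables on each arm and using (B.1) gives $E\{\varepsilon\varphi(X)\}^2=(1+\rho)^{-2}\int\pi^2\omega=\sigma^2$. Lemma B.1 thus gives asymptotic normality.

A function is the efficient influence function of a parameter if it lies in the closed linear span of the scores and its inner product with each score is the derivative of the parameter along the corresponding path. An estimator that is asymptotically linear with this influence function is regular and attains the convolution bound [17, Theorem 25.20 and Lemma 25.23]. We check both properties for $\varepsilon\varphi(X)$.

Consider the paths $(\tau+\theta\alpha_1,\ \rho+\theta\alpha_2,\ G+\theta H)$ with $H$ smooth. The mean is uniformly Lipschitz in $\theta$. Since $\rho>0$, it is differentiable at $\theta=0$ for almost every $x$, with derivative

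$$
(B.4)\qquad \dot\mu=G'(\eta)\{\alpha_1\chi+\alpha_2(\tau-x)_+\}+H(\eta).
$$

By dominated convergence, the path is differentiable in quadratic mean, with score $\varepsilon\dot\mu/V(\mu)$. For almost every $y\in(v,v+d)$,

$$
(B.5)\qquad g'(y)\{\dot\mu(\ell(y))-\dot\mu(r(y))\}=(1+\rho)\alpha_1+\alpha_2\,g(y)/\rho .
$$

By (B.1), the inner product of $\varepsilon\varphi$ with the score is

$$
\int\varphi\dot\mu f\,dx=\frac1{1+\rho}\int\pi g'\{\dot\mu(\ell)-\dot\mu(r)\}\,dy=\alpha_1 .
$$

Scores for $f$ are functions of $X$ and are orthogonal to $\varepsilon\varphi(X)$. This proves the derivative property.

Next, the function

$$
g'(y)V(y)\{\varphi(\ell(y))-\varphi(r(y))\}=\pi(y)\omega(y)/(1+\rho)
$$

is affine in $g(y)$. Choose $\alpha_1,\alpha_2$ so that it equals the right side of (B.5). Then $V(\mu)\varphi-G'(\eta)\{\alpha_1\chi+\alpha_2(\tau-x)_+\}$ takes the same value at $\ell(y)$ and $r(y)$, so it is a bounded function of $\eta$. Approximating that function in $L^2$ by smooth $H$ shows that $V(\mu)\varphi$ is a limit of functions (B.4). Thus $\varepsilon\varphi$ is a limit of scores of paths that leave $f$ fixed. □

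*Proof of Corollary 1.* With the link known, parametrize the two lines by adding $b_\pm+c_\pm\eta$ to the linear predictor on the two arms. To first order, their intersection moves by $(b_--b_+)/(1+\rho)$. The information for $(b_+,c_+,b_-,c_-)$ is block diagonal, with blocks $\Sigma(q_+)$ and $\Sigma(q_-)$. This gives $\sigma_0^2$.

By orthogonal projection,

$$
\Phi(q)=\min\Big\{\int p^2/q:\ \int p=1,\ \int tp=0,\ p=0\text{ where }q=0\Big\}.
$$

The minimizer is unique and equals $q$ times an affine function. The same holds for $q_\pm$. If $p$ is the minimizer for $q$, then

$$
\Phi(q)=\int p^2/q_++\int p^2/q_-\ge\Phi(q_+)+\Phi(q_-).
$$

Equality forces $p=\lambda_+q_+=\lambda_-q_-$ almost everywhere, with nonzero affine functions $\lambda_\pm$. Then $q_+$ and $q_-$ are supported on the same interval. Since $\int tp=0$ and $t>0$, the function $p$ takes both signs there. So $\lambda_+$ and $\lambda_-$ change sign at the same point and are proportional, whence $q_+\propto q_-$. Conversely, $q_+\propto q_-$ gives equality, because $\Phi(cq)=\Phi(q)/c$.

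Apart from a common positive factor, $q_+$ and $q_-$ are the subdensities of $\eta(X)$ on $\{X>\tau\}$ and $\{X<\tau\}$. Their proportionality is the stated independence. □

## Appendix C: Proof of the classification

Carry out Step 1 separately for each value of $Z$. Lemmas A.1 and A.2 hold in each stratum with the same proofs. A *piece* is an interval $[\tau_i,\tau_{i+1}]$ in one stratum. On each piece, the inverse of the mean is a nonconstant affine function of $g(y)$.

*Anchored change points.* Consider two pieces whose ranges of means have overlapping interiors at the center of $\mathcal U$. Their inverses satisfy $\xi_2=F(\xi_1)$ for an affine map $F$. Choose two disjoint closed bands inside the common open range. In the interior of each piece, choose a closed interval whose image contains both bands in its interior. These choices remain valid throughout $\mathcal U$ if it is small.

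By Lemma A.2, (A.2) and (A.3), the band averages of $\xi_1$ and $\xi_2$ are estimated with mean squared error $O(1/n)$, and with error $o(1)$ on $E_n$. The true averages give two points on the graph of $F$, at a distance bounded away from zero. So on $E_n$ the coefficients of $F$ are estimated with the same accuracy, uniformly over $\mathcal U$.

In case (a), apply this to the two pieces adjacent to $\tau_j$. The map $F$ has negative slope, and $\tau_j$ is its fixed point. In case (b), genericity places $(x',z')$ in the interior of a third piece, whose range overlaps those of both pieces adjacent to $(\tau_j,z)$. The two affine maps from the third piece have different slopes, and their graphs cross at $(x',\tau_j)$. In both cases $\tau_j$ is a smooth function of the estimated coefficients. After truncation to $[0,1]$, the risk is $O(1/n)$.

Shifting $\tau_j$ alone by $n^{-1/2}$ gives a bounded divergence between the samples, and hence the matching lower bound.

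*Other change points.* For the upper bound, apply Step 4 in one stratum, on a fixed window that contains $\tau_j$ in its interior and no other change point. The proof of Lemma A.5 applies with $\lambda=\beta_{j+1}G'(\eta(\tau_j)+\gamma_z)$.

For the lower bound, reflect $x$ if necessary so that $\eta$ increases through $\tau_j$. Put $v_z=\eta(\tau_j)+\gamma_z$ and $k(t)=\#\{z:v_z<t\}$. The linear predictor takes the value $v_z$ only at $(\tau_j,z)$. By the intermediate value theorem,

$$
k(\eta(x)+\gamma_z)=k(v_z)+1\{x>\tau_j\}.
$$

Let $\delta=\epsilon h^s$ and $b=\beta_{j+1}$. Replace $\tau_j$ by $\tau_j+\delta$, each $\gamma_z$ by $\gamma_z-b\delta k(v_z)$, and $G$ by $G\circ\psi$, where

$$
\psi(t)=t+b\delta\sum_zS\{(t-v_z)/h\}.
$$

As in the proof of Proposition 1, this model lies in $\mathcal U$ for small $\epsilon$ and large $n$. For $x\notin[\tau_j,\tau_j+\delta]$, the old linear predictor $t$ becomes $t-b\delta k(t)$. Since $\delta=o(h)$, the map $\psi$ sends this back to $t$ whenever $\min_z|t-v_z|\ge2h$.

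No segment is flat, so the two means differ only on a set of probability $O(h)$, and there by $O(\delta)$. The divergence between the samples is $O(nh\delta^2)=O(\epsilon^2)$. The two-point inequality gives a risk of at least $c\delta^2$, which is of order $n^{-2s/(2s+1)}$. This proves Proposition 3. □

## References

[1] Feder, P. I. (1975). On asymptotic distribution theory in segmented regression problems: identified case. *Ann. Statist.* **3** 49–83.

[2] Fong, Y., Di, C., Huang, Y. and Gilbert, P. B. (2017). Model-robust inference for continuous threshold regression models. *Biometrics* **73** 452–462.

[3] Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. *Ann. Statist.* **34** 350–372.

[4] Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *J. Econometrics* **35** 303–316.

[5] Hansen, B. E. (2017). Regression kink with an unknown threshold. *J. Bus. Econom. Statist.* **35** 228–240.

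[6] Härdle, W. and Marron, J. S. (1990). Semiparametric comparison of regression curves. *Ann. Statist.* **18** 63–89.

[7] Hinkley, D. V. (1969). Inference about the intersection in two-phase regression. *Biometrika* **56** 495–504.

[8] Hsieh, F. (1995). The empirical process approach for semiparametric two-sample models with heterogeneous treatment effect. *J. Roy. Statist. Soc. Ser. B* **57** 735–748.

[9] Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics* **58** 71–120.

[10] Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* **34** 73–85.

[11] Klein, R. W. and Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. *Econometrica* **61** 387–421.

[12] Kuchibhotla, A. K. and Patra, R. K. (2020). Efficient estimation in single index models through smoothing splines. *Bernoulli* **26** 1587–1618.

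[13] Müller, D. W. and Sawitzki, G. (1991). Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* **86** 738–746.

[14] Pastor, R. and Guallar, E. (1998). Use of two-segmented logistic regression to estimate change-points in epidemiologic studies. *Amer. J. Epidemiol.* **148** 631–642.

[15] Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

[16] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[17] van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

[18] Vimond, M. (2010). Efficient estimation for a subclass of shape invariant models. *Ann. Statist.* **38** 1885–1912.

[19] Wishart, J. and Kulik, R. (2010). Kink estimation in stochastic regression with dependent errors and predictors. *Electron. J. Stat.* **4** 875–913.

[20] Zhou, H. and Liang, K.-Y. (2008). On estimating the change point in generalized linear models. *IMS Collections* **1** 305–320. arXiv:0805.2485.
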